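# A Short Proof of Strong Convergence of the Regularized Tseng Method for Generalized Equilibrium Problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** Song and Bazighifan showed that a regularized version of Tseng's extragradient method converges strongly to the smallest norm solution of a solvable generalized equilibrium problem in a Hilbert space. The problem is given by a monotone Lipschitz continuous mapping and a monotone bifunction with standard convexity and semicontinuity properties. We give a short proof that rests on one inequality and one weak limit. It uses neither the solutions of the regularized problems nor a preliminary bound on the iterates. It also needs fewer hypotheses: the positive regularization parameters only have to tend to zero and have a divergent sum, and upper semicontinuity of the bifunction in its first variable is needed only along segments.

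**Keywords:** generalized equilibrium problem; Tseng's extragradient method; Tikhonov regularization; smallest norm solution; strong convergence

**MSC:** 47H05; 47J25; 65K15; 90C25

## 1. Introduction

Throughout, $\mathcal H$ is a real Hilbert space and $C\subset\mathcal H$ is nonempty, closed and convex. Given $\mathcal F:C\times C\to\mathbb R$ and $\mathcal A:\mathcal H\to\mathcal H$, the generalized equilibrium problem (GEP) asks for $u\in C$ with

$$
\mathcal G(u,v):=\mathcal F(u,v)+\langle \mathcal Au,v-u\rangle\ge 0,\qquad \forall v\in C. \tag{1}
$$

We write $\mathrm{GEP}(\mathcal F,\mathcal A)$ for its solution set. The case $\mathcal A=0$ is the equilibrium problem [1,2], and the case $\mathcal F=0$ is the variational inequality problem.

For monotone Lipschitz continuous variational inequalities that have a solution, Tseng's method [3] converges weakly. Two modifications are commonly used to make such methods converge strongly.

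The first is Tikhonov regularization, which Hieu et al. [4] combined with the extragradient method. For the GEP, Song and Bazighifan [5] proposed the iteration

$$
y_n=T^{\mathcal F}_{\sigma_n}\big(x_n-\sigma_n(\mathcal Ax_n+\alpha_nx_n)\big),\qquad
x_{n+1}=y_n-\sigma_n(\mathcal Ay_n-\mathcal Ax_n),
$$

where $T^{\mathcal F}_\sigma$ is the resolvent of $\mathcal F$ and $\sigma_n$ comes from a line search. Under the hypotheses on $\mathcal F$ and $\mathcal A$ recalled in Section 2, their main result [5, Theorem 1] gives strong convergence to the smallest norm solution $x^\dagger$, provided that the parameters $\alpha_n>0$ satisfy

- **(C1)** $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$;
- **(C2)** $(\alpha_n-\alpha_{n+1})/\alpha_n^2\to0$.

Their proof introduces the solution $x_\alpha$ of the problem with $\mathcal A+\alpha I$ in place of $\mathcal A$. It shows that $x_\alpha$ exists and tends to $x^\dagger$, estimates $\|x_\alpha-x_\beta\|$, and then uses (C2) to show that $x_n$ keeps up with the moving point $x_{\alpha_n}$.

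The second modification adds a Halpern or viscosity term, as Thong and Hieu [6] did for Tseng's method. Such schemes often need only (C1); see [7], which covers Halpern's iteration for a resolvent and thus essentially the case $\mathcal A=0$ above. The usual proof first bounds the iterates and then derives a recursion containing an inner product. It ends with the variational characterization of the metric projection, together with Maingé's two-case argument [8] or the lemma of Saejung and Yotkaew [9]. The argument closest to ours is that of Sulaver [10, Lemmas 2.1–2.3 and Theorem 3.1], for a viscosity iteration with an equilibrium resolvent. It avoids the two cases by examining only the indices at which the desired recursion fails, and we use the same device.

In this paper we prove the theorem of [5] by comparing $x_n$ directly with $x^\dagger$. The simplification comes from keeping the quantity $\|x^\dagger\|^2-\|y_n\|^2$ in the recursion, in place of an inner product. Whenever the desired recursion fails, this quantity forces $y_n$ into a fixed ball about the origin of radius less than $\|x^\dagger\|$. That one fact gives both a weak cluster point and a contradiction, so the boundedness step and the projection step disappear as well. A similar difference of squared norms was used by Cominetti et al. [11] for regularized subgradient flows. Condition (C2) is not needed.

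## 2. Preliminaries

The symbols $\to$ and $\rightharpoonup$ denote strong and weak convergence. We use three elementary facts about Hilbert spaces:

- every bounded sequence has a weakly convergent subsequence;
- closed convex sets are weakly closed, so convex lower semicontinuous functions on $C$ are weakly lower semicontinuous;
- every nonempty closed convex set has a unique element of smallest norm.

**Assumption 1.** The mapping $\mathcal A:\mathcal H\to\mathcal H$ is monotone and $L$-Lipschitz continuous for some $L>0$, that is,

$$
\langle\mathcal Ax-\mathcal Ay,x-y\rangle\ge0,\qquad \|\mathcal Ax-\mathcal Ay\|\le L\|x-y\|,\qquad\forall x,y\in\mathcal H .
$$

The bifunction $\mathcal F$ satisfies, for all $u,v,w\in C$:

- **(A1)** $\mathcal F(u,u)=0$;
- **(A2)** $\mathcal F(u,v)+\mathcal F(v,u)\le0$;
- **(A3)** $\mathcal F(u,\cdot)$ is convex and lower semicontinuous;
- **(A4)** $\limsup_{s\downarrow0}\mathcal F((1-s)u+sw,v)\le\mathcal F(u,v)$.

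The hypotheses of [5, Theorem 1] are the same, except that (A4) is replaced by (A4′): each $\mathcal F(\cdot,v)$ is weakly sequentially upper semicontinuous. Clearly (A4′) implies (A4).

**Definition 1.** For $\sigma>0$ and $w\in\mathcal H$, the resolvent $T^{\mathcal F}_\sigma w$ is the point $y\in C$ such that

$$
\sigma\mathcal F(y,v)+\langle y-w,v-y\rangle\ge0,\qquad\forall v\in C. \tag{2}
$$

Under (A1)–(A4) there is exactly one such point [1], [2, Lemma 2.12]. This fact serves only to define the algorithm. The convergence proof uses nothing about the resolvent except (2).

The following lemma is Minty's classical argument [12], in its form for bifunctions [1]. We include the proof.

**Lemma 1.** *Under Assumption 1, the bifunction $\mathcal G$ in (1) satisfies (A1)–(A4), and*

$$
\mathrm{GEP}(\mathcal F,\mathcal A)=\{q\in C:\ \mathcal G(v,q)\le0\ \text{ for all } v\in C\}.
$$

*In particular, this set is closed and convex. If it is nonempty, it has a unique element $x^\dagger$ of smallest norm.*

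**Proof.** Since $\mathcal A$ is monotone and continuous, the bifunction $\langle\mathcal Au,v-u\rangle$ satisfies (A1)–(A4), and hence so does $\mathcal G$. The inclusion "$\subset$" follows from (A2). Conversely, let $q$ belong to the right-hand side, let $v\in C$, and put $v_s=(1-s)q+sv$ for $0<s<1$. By (A1) and (A3),

$$
0=\mathcal G(v_s,v_s)\le(1-s)\mathcal G(v_s,q)+s\,\mathcal G(v_s,v)\le s\,\mathcal G(v_s,v).
$$

Dividing by $s$ and using (A4) gives $\mathcal G(q,v)\ge0$. Finally, the right-hand side is closed and convex by (A3). $\square$

**Remark 1.** The conclusion of [5, Theorem 1] refers to $x^\dagger$, so it presupposes that a solution exists. Contrary to [5, Remark 1(iv)], this is not automatic: take $C=\mathcal H=\mathbb R$, $\mathcal F=0$ and $\mathcal A\equiv1$. We therefore state solvability explicitly.

## 3. Main Results

The method under study is Algorithm 3 of [5].

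---

**Algorithm 1: The regularized Tseng method of Song and Bazighifan**

**Initialization.** Fix $\zeta>0$, $\kappa,\delta\in(0,1)$, positive numbers $\alpha_n$, and $x_0\in\mathcal H$. For $n=0,1,2,\dots$, perform the following steps.

**Step 1.** Write $y(\sigma)=T^{\mathcal F}_\sigma\big(x_n-\sigma(\mathcal Ax_n+\alpha_nx_n)\big)$. Let $\sigma_n$ be the first number $\sigma$ in the list $\zeta,\zeta\kappa,\zeta\kappa^2,\dots$ for which

$$
\sigma\|\mathcal Ay(\sigma)-\mathcal Ax_n\|\le\delta\|y(\sigma)-x_n\|, \tag{3}
$$

and put $y_n=y(\sigma_n)$.

**Step 2.** Put $x_{n+1}=y_n-\sigma_n(\mathcal Ay_n-\mathcal Ax_n)$.

---

As usual for this rule [3,6], every $\sigma\le\delta/L$ passes the test (3), by Lipschitz continuity. So the search terminates, and either $\sigma_n=\zeta$ or the rejected value $\sigma_n/\kappa$ exceeds $\delta/L$. Together with (3) and Step 2, this gives

$$
\min\{\zeta,\delta\kappa/L\}\le\sigma_n\le\zeta,\qquad \|x_{n+1}-y_n\|\le\delta\|x_n-y_n\|. \tag{4}
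$$

**Theorem 1.** *Suppose that Assumption 1 and (C1) hold and that $\mathrm{GEP}(\mathcal F,\mathcal A)\ne\emptyset$. Then the sequence $\{x_n\}$ of Algorithm 1 converges strongly to the smallest norm solution $x^\dagger$ of (1).*

**Proof.** Put

$$
t_n=\sigma_n\alpha_n,\qquad r_n=x_{n+1}-(1-t_n)x_n,\qquad a_n=\|x_n-x^\dagger\|^2,\qquad c=\tfrac12(1-\delta^2).
$$

By (4) and (C1), $t_n\to0$ and $\sum_n t_n=\infty$. We consider only indices so large that $t_n\le c$.

*The inequality.* We have $y_n=T^{\mathcal F}_{\sigma_n}w$ with $w=(1-t_n)x_n-\sigma_n\mathcal Ax_n$, and Step 2 says that $y_n-w=\sigma_n\mathcal Ay_n+r_n$. Thus (2) reads $\sigma_n\mathcal G(y_n,v)+\langle r_n,v-y_n\rangle\ge0$. By (A2) for $\mathcal G$,

$$
\sigma_n\mathcal G(v,y_n)\le\langle r_n,v-y_n\rangle,\qquad\forall v\in C. \tag{5}
$$

Since $x^\dagger$ solves (1), the choice $v=x^\dagger$ gives $\langle r_n,x^\dagger-y_n\rangle\ge0$. Hence the affine function

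$$
h(z)=\|z-x^\dagger\|^2-\|z-y_n\|^2=\|x^\dagger\|^2-\|y_n\|^2-2\langle z,x^\dagger-y_n\rangle
$$

satisfies

$$
h(x_{n+1})\le h\big((1-t_n)x_n\big)=(1-t_n)h(x_n)+t_nh(0).
$$

By (4) and $1-t_n-\delta^2\ge c$, this yields

$$
a_{n+1}\le(1-t_n)a_n+t_n\big(\|x^\dagger\|^2-\|y_n\|^2\big)-c\|x_n-y_n\|^2. \tag{6}
$$

*The weak limit.* Fix $\varepsilon>0$. We claim that there is an $N$ such that

$$
a_{n+1}\le(1-t_n)a_n+t_n\varepsilon,\qquad\forall n\ge N. \tag{7}
$$

Otherwise, by (6), infinitely many $n$ satisfy

$$
c\|x_n-y_n\|^2<t_n\big(\|x^\dagger\|^2-\varepsilon-\|y_n\|^2\big).
$$

Along these indices, $\|y_n\|^2<\|x^\dagger\|^2-\varepsilon$ and $x_n-y_n\to0$. By (4), along the same indices,

$$
r_n=(x_{n+1}-y_n)+(1-t_n)(y_n-x_n)+t_ny_n\to0 .
$$

Pass to a further subsequence with $y_n\rightharpoonup q\in C$, so that $\|q\|^2\le\|x^\dagger\|^2-\varepsilon$. Since $\inf_n\sigma_n>0$ and $\mathcal G(v,\cdot)$ is weakly lower semicontinuous, (5) gives $\mathcal G(v,q)\le0$ for every $v\in C$. By Lemma 1, $q$ is a solution of smaller norm than $x^\dagger$. This contradiction proves (7).

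Finally, (7) says that $a_{n+1}-\varepsilon\le(1-t_n)(a_n-\varepsilon)$. Since $\sum_n t_n=\infty$,

$$
a_{n+1}-\varepsilon\le(a_N-\varepsilon)\prod_{k=N}^{n}(1-t_k)\to0 .
$$

Thus $\limsup_n a_n\le\varepsilon$ for every $\varepsilon>0$, and $x_n\to x^\dagger$. $\square$

**Remark 2.** Theorem 1 contains [5, Theorem 1], since it omits (C2) and assumes (A4) in place of (A4′). For example, it allows $\alpha_n=1/(n+1)$, for which the quotient in (C2) tends to $1$.

**Remark 3.** Inequality (5) treats Tseng's step as an inexact proximal step for the whole problem, a viewpoint due to Solodov and Svaiter [13]. The last paragraph of the proof is the standard argument behind Xu's lemma [14].

## 4. Application to Minimization Problems

Consider the problem of minimizing a function $\psi$ over $C$.

**Theorem 2.** *Let $\psi:\mathcal H\to\mathbb R$ be convex and differentiable with Lipschitz continuous gradient, and suppose that $\psi$ attains its minimum over $C$. Run Algorithm 1 with $\mathcal A=\nabla\psi$ and with the metric projection $P_C$ in place of $T^{\mathcal F}_\sigma$. If (C1) holds, then $\{x_n\}$ converges strongly to the smallest norm minimizer of $\psi$ over $C$.*

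**Proof.** For $\mathcal F=0$, inequality (2) characterizes $P_Cw$. By convexity, $\nabla\psi$ is monotone and $\mathrm{GEP}(0,\nabla\psi)$ is the set of minimizers of $\psi$ over $C$. Now apply Theorem 1. $\square$

Neither half of (C1) can be omitted, even when $C=\mathcal H=\mathbb R$. In both examples below we take $\zeta=\delta=1/2$, which gives $\sigma_n=1/2$.

**Example 1.** For $\psi=0$ we have $x^\dagger=0$ and $x_{n+1}=(1-\alpha_n/2)x_n$. If $0<\alpha_n<2$, $\sum_n\alpha_n<\infty$ and $x_0\ne0$, then $\{x_n\}$ has a nonzero limit.

**Example 2.** For $\psi(x)=\frac12(x-1)^2$ we have $x^\dagger=1$ and $x_{n+1}=x_n-\frac14(x_n-1+\alpha_nx_n)$. Hence $x_n\to1$ forces $\alpha_n\to0$.

## 5. Conclusions

For a solvable GEP satisfying Assumption 1, the regularized Tseng method converges strongly to the smallest norm solution under (C1) alone. The proof consists of inequality (6) and the observation that, if (7) failed infinitely often, there would be a solution of smaller norm than $x^\dagger$. It replaces the whole analysis of the regularization path in [5], and it needs no boundedness step, case distinction or auxiliary lemma on real sequences.
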